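\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE\bf From a Local Innovation to a Global Cascade\\ in the Continuous Threshold Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous threshold model (CTM), a response is called a cascade at a subcritical pitchfork and contained at a supercritical one. We ask whether this distinction decides how far a local innovation travels. Our networks repeat a mirror-symmetric group of agents at the sites of a spatial graph. The thresholds carry small bounded errors, and the social sensitivity follows a prescribed slow increase. If the group's pitchfork is subcritical, an input to one agent moves every agent to an upper branch, on any spatial graph of at most quadratic growth. On tori of any dimension, boundedly many agents suffice. If the pitchfork is supercritical, and the neutral state uniquely minimizes the group's potential until then, arbitrarily weak i.i.d.\ errors contain arbitrarily strong local innovations, up to a sensitivity beyond the bifurcation. Specifically, on spatial graphs of subexponential growth only boundedly many sites can influence a given expected fraction of the agents, and on tori that fraction decays as a power of the network size. With one high response and one low response agent per site, we find the exact threshold disparity that separates the two outcomes.
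\end{abstract}

\section{Introduction}

A cascade, in the usual sense, is an event in which an innovation held by a few agents is taken up across a large network. For the linear threshold model (LTM) \cite{gran,kempe}, Morris \cite{morris} and Watts \cite{watts} gave conditions under which a small seed can do this.

Zhong and Leonard \cite{zl} introduced the continuous threshold model (CTM) and gave the word another meaning. As the social sensitivity $u$ slowly grows, the group passes through a pitchfork bifurcation. They call the response a cascade if the pitchfork is subcritical and contained if it is supercritical. For a chain of three clusters they showed that disparity in thresholds can make the pitchfork subcritical, a transition observed by Gray et al.\ \cite{gray}. Their definition describes how abruptly a group moves, and leaves open how far an innovation spreads. With exact thresholds, one agent can tip an arbitrarily large network even in the supercritical case (Remark~\ref{rem:noise}). This is the hair-trigger effect \cite{aw}.

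Bizyaeva et al.\ \cite{biz} studied opinion cascades driven by distributed inputs. Belaustegui et al.\ \cite{bel} recovered LTM cascades in a continuous model. Xing et al.\ \cite{xing} approximated nonlinear opinion dynamics on large networks by graphon dynamics. Closest to our question, P\k{e}ski \cite{peski} studied equilibria of coordination games with random payoffs and large neighborhoods. He showed that the potential-maximizing outcome spreads on suitable lattices and survives on every such network. In random-field Ising models, Aizenman and Wehr \cite{awehr} proved that weak disorder removes equilibrium symmetry breaking in dimension at most two, and Ding et al.\ \cite{ding} studied avalanches under a growing field. These works do not bound the influence of a seed during an arbitrarily slow passage through a bifurcation.

We study that influence when the thresholds carry small bounded errors. We take a mirror-symmetric group with a pitchfork, such as a three-cluster network of \cite{zl}, and call it the \emph{module}. We place a copy at each of the $L$ sites of a spatial graph, called the \emph{layout}. The increase of $u$ is prescribed; we do not treat the feedback law of \cite{zl}.

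We make two main contributions. The first concerns subcritical modules (Theorem~\ref{thm:cascade}). On layouts of at most quadratic growth, any fixed positive input to one agent moves all agents to an upper branch. On tori of any dimension, an input to boundedly many agents does so. The errors may be adversarial, up to an amplitude independent of $L$, and $u$ must rise over a time at least proportional to the diameter.

The second concerns supercritical modules whose neutral state uniquely minimizes their potential until the bifurcation (Proposition~\ref{prop:gradual} and Theorem~\ref{thm:contain}). Let the errors be i.i.d.\ and arbitrarily weak, and let $u$ rise, however slowly, to a suitable value past the bifurcation. On tori of every dimension, an arbitrarily strong innovation on a ball of $c\log L$ sites then changes the expected fraction of active agents by $O(L^{-\alpha})$, for some $c,\alpha>0$. On any layout of subexponential growth, only boundedly many sites can change it by a given amount. The condition on the potential is needed up to ties: if the neutral state stops being a minimizer, cascades occur on long-range tori (Theorem~\ref{thm:meta}).

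The proof of Theorem~\ref{thm:cascade} follows the theory of monostable fronts \cite{aw}. That of Theorem~\ref{thm:meta} follows the potential arguments of \cite{morris,peski,yedla}. The main new step is in Theorem~\ref{thm:contain}. We show that, seen from a distance, an arbitrarily strong seed is dominated by a patch of favorable errors. A large network already has many such patches, so one more makes almost no difference.

Sections~\ref{sec:ctm} and~\ref{sec:net} define the module and the network. Section~\ref{sec:cascade} proves the cascade and Section~\ref{sec:contain} proves containment. Section~\ref{sec:ex} computes the critical disparity in an example.

\section{Continuous Threshold Model}
\label{sec:ctm}

On a graph with adjacency matrix $(a_{ij})$ and degrees $d_i$, the CTM is
\begin{equation}\label{ctm}
\dot x_i=-d_ix_i+\sum_j a_{ij}\,uS(vx_j)+d_i(1-2\mu_i).
\end{equation}
Agent $i$ has threshold $\mu_i$ and is active when $x_i>0$. As in the analysis of \cite{zl}, we take $S=\tanh$ and $v=1$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors, strict or not, hold in every component. A scalar added to a vector is added to every component.

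A \emph{module} is a connected, non-bipartite, undirected graph on $n$ agents, with $0$--$1$ adjacency matrix $M$, degrees $k_i$ and biases $b_i=1-2\mu_i$. Loops are allowed. Let
\[
T_u(y)=u\,\diag(k)^{-1}M\tanh y+b .
\]
This map preserves order, is $u$-Lipschitz, and satisfies $|T_u-T_{u'}|\le|u-u'|$. Under a uniform input $h$, equilibria solve $y=T_u(y)+h$. We call an equilibrium \emph{stable} if $DT_u(y)$ has spectral radius less than $1$. We assume throughout:

(A1) The module has an automorphism $\iota$ with $\iota^2=\mathrm{id}$ and $b_{\iota(i)}=-b_i$. Then $T_u$ commutes with the map $(\gamma y)_i=-y_{\iota(i)}$.

(A2) For $h=0$ there is a continuous \emph{neutral branch} of equilibria $y^0(u)=\gamma y^0(u)$, $1/2\le u\le u_c$. It is stable for $u<u_c$, and the spectral radius equals $1$ at $y^c=y^0(u_c)$.

Necessarily $u_c\ge1$. The three-cluster networks of \cite{zl} with at least two neutral agents satisfy these assumptions.

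Let $e,w>0$ be right and left Perron vectors of $DT_{u_c}(y^c)$, with $w^Te=1$. Both are invariant under $\iota$, so $w^T\gamma y=-w^Ty$ and $w^Ty^c=0$. By the implicit function theorem, the system
\begin{equation}\label{LS}
T_u(Y)+h-Y=Ge,\qquad w^TY=s
\end{equation}
has a unique solution $(Y,G)$ near $(y^c,0)$, analytic in $(s,u,h)$ near $(0,u_c,0)$. This is the Lyapunov--Schmidt reduction \cite{gs}. Nearby equilibria correspond to zeros of $G$, and $I-DT_u$ is invertible at such an equilibrium when $G_s\ne0$. At the base point, $Y_s=e$, $G_s=0$ and $G_h>0$. By (A1), $G$ is odd in $(s,h)$. Hence
\begin{equation}\label{normal}
G=s\,G_1(s^2,u)+h\,G_2(s,u,h),\qquad G_2>0,
\end{equation}
and $G(s,u_c,0)=\lambda_3s^3+O(s^5)$. The module is \emph{subcritical} if $\lambda_3>0$ and \emph{supercritical} if $\lambda_3<0$, as in \cite{zl}.

We also use Hopfield's potential \cite{hop}. Let $\Phi(z)=\int_0^z\artanh$. For $m,m'\in[-1,1]^n$ put
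\begin{multline*}
W^{(2)}_{u,h}(m,m')=-\frac u2\,m^TMm'\\
+\frac12\sum_ik_i\big[\Phi(m_i)+\Phi(m_i')-(b_i+h)(m_i+m_i')\big],
\end{multline*}
and let $W_{u,h}(m)=W^{(2)}_{u,h}(m,m)$. The minimizers of $W_{u,h}$ are interior. We call $y$ a \emph{ground state} for $(u,h)$ if $\tanh y$ is a minimizer. A ground state is an equilibrium. The Hessian there is $\diag(k)(I-DT_u(y))\diag(\cosh^2y)$, which is positive definite exactly when $y$ is stable.

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. The rearrangement inequality, applied on each edge, gives
\begin{multline}\label{rearr}
W(m\vee m')+W(m\wedge m')\\
\le\min\{W(m)+W(m'),\;2W^{(2)}(m,m')\}.
\end{multline}

\section{Networks of Modules}
\label{sec:net}

A \emph{layout} is a connected undirected graph on $L\ge2$ sites with $0$--$1$ adjacency matrix $H$. Loops are allowed. Let $P$ be its random walk matrix, $\diam$ its diameter, and $B(p,r)$ the ball of radius $r$ about site $p$. The layout has \emph{growth bound} $V$ if every ball of radius $r$ has at most $V(r)$ sites. The bound is \emph{subexponential} if $V(r)^{1/r}\to1$. A \emph{torus} of dimension $\nu$ is a periodic nearest-neighbor lattice with equal sides of length at least $3$, with a loop at every site or at none.

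The network has adjacency matrix $H\otimes M$. Thus agents $(p,i)$ and $(q,j)$ are neighbors when $H_{pq}=M_{ij}=1$. For example, the module may describe which age groups interact, and the layout which towns are adjacent. The degrees satisfy $1\le d_{pi}\le nV(1)$. With a constant input $f$, the CTM becomes
\begin{equation}\label{net}
\dot x_{pi}=d_{pi}\big[-x+\T_u(x)+f\big]_{pi},
\end{equation}
where $\T_u(x)_p=\sum_qP_{pq}T_u(x_q)$. We identify a module state $y$ with the network state equal to $y$ at every site.

We take $f=\sigma\xi+\beta$. Here $\sigma\xi$, with $|\xi|\le1$, is the \emph{error}: the threshold of agent $(p,i)$ is $\mu_i-\sigma\xi_{pi}/2$. The vector $\beta\ge0$ is the \emph{innovation}.

A \emph{sweep to $U$ of rate $\rho$} is a nondecreasing $\rho$-Lipschitz function $u(t)$ that equals $1/2$ for $t\le0$ and $U$ for large $t$. We write $x[f]$ for the solution of (\ref{net}) that rests at equilibrium for $t\le0$. That equilibrium is unique, since $\T_{1/2}$ is a contraction.

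We use three standard facts.

(F1) A bounded solution of $\dot z=d(-z+g(t))$, $d>0$, on $(-\infty,t_*]$ lies between $\inf g$ and $\sup g$. In particular, $|x[f](t)-b-f|\le u(t)$.

(F2) Let $f\le f'$ on a set $\Omega$ of sites, and let $x[f]\le x[f']$ at all times on the sites outside $\Omega$ that are adjacent to it. Then $x[f]\le x[f']$ on $\Omega$. For $t\le0$ this follows by contraction, and afterwards from the comparison principle for cooperative systems \cite{smith}. By the same principle, a fixed $\phi\le x$ remains below $x$ as long as $\phi\le\T_{u(t)}(\phi)+f$. Here $\phi$ may take the value $-\infty$.

(F3) Let $\mathcal W_{u,h}(m)=\sum_{p,q}H_{pq}W^{(2)}_{u,h}(m_p,m_q)$ and $\phi=\artanh m$. Then
\[
\partial\mathcal W_{u,h}/\partial m_{pi}=d_{pi}\big[\phi-\T_u(\phi)-h\big]_{pi}.
\]

The following lemma is used in both of the next sections.

\begin{lemma}\label{lem:track}
Let $y(u)$, $1/2\le u\le\bar u$, be a continuous branch of stable module equilibria for a fixed $h$. There are $\delta_0,\rho_1,C_1>0$ and $\theta\in(0,1)$ such that the following hold on every layout, for $\rho\le\rho_1$, $u(t_*)\le\bar u$ and $t\le t_*$. Say that a solution \emph{tracks} on a set of sites if it stays within $\delta_0$ of $y(u(t))$ there up to time $t_*$.

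(i) If $x[f]$ tracks on $B(p,K)$ and $|f-h|\le\eta$ there, then $|x[f]_p-y(u(t))|\le C_1(\theta^K+\eta+\rho)$.

(ii) If $x[f]$ and $x[f']$ track on $B(p,K)$ and $f=f'$ there, then $|x[f]_p-x[f']_p|\le C_1\theta^K$.

(iii) If $|f-h|\le\eta$ everywhere and $C_1(\eta+\rho)<\delta_0$, then $|x[f]-y(u(t))|\le C_1(\eta+\rho)$.
\end{lemma}

\begin{proof}
The branch and the normalized Perron vector $e(u)>0$ of $DT_u(y(u))$ are smooth. Choose $\kappa\in(0,1/2)$ and $\delta_0$ so that $DT_u(y')e(u)\le(1-2\kappa)e(u)$ whenever $|y'-y(u)|\le\delta_0$.

Let $z$ be the difference to be estimated in (i) or (ii). For $q\in B(p,K-1)$,
\[
\dot z_{qi}=d_{qi}\Big[-z_q+\sum_{q'}P_{qq'}J_{q'}z_{q'}+E_q\Big]_i .
\]
Each $J_{q'}\ge0$ is an average of matrices $DT_u(y')$ as above. In (i), $|E|\le\eta+C\rho$, and in (ii), $E=0$.

Let $Z_j$ be the supremum of $|z_{qi}(t)|/e_i(u(t))$ over $q\in B(p,j)$, all $i$, and $t\le t_*$. Applying (F1) to these quotients gives
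\[
Z_j\le(1-2\kappa)Z_{j+1}+C\rho Z_j+C\sup|E|
\]
for $j<K$. If $C\rho\le\kappa$, then $Z_j\le(1-\kappa)Z_{j+1}+C\sup|E|$. Iteration proves (i) and (ii), with $\theta=1-\kappa$.

For (iii), take $C_1\ge2$. At $t\le0$ the error is at most $2\eta$. As long as the solution tracks everywhere, (i) with $K\to\infty$ bounds the error strictly below $\delta_0$. By continuity it keeps tracking.
\end{proof}

\section{Conditions for Cascade}
\label{sec:cascade}

At $u=u_c$, a subcritical module amplifies every small upward displacement from $y^c$. We express this along a convex curve, so that it survives averaging over neighboring sites. In this section $T=T_{u_c}$.

\begin{lemma}\label{lem:curve}
Let $\lambda_3>0$. There are a curve $\Gamma:[0,\tau_0]\to\mathbb R^n$ with $\Gamma(0)=y^c$ and strictly increasing convex components, and a fixed point $y^1>\Gamma(\tau_0)$ of $T$, such that for every $\tau\in(0,\tau_0]$,
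\[
T(\Gamma(\tau))>\Gamma(\tau),\qquad T^\ell(\Gamma(\tau))\uparrow y^1\ \text{ as }\ell\to\infty .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\tau)=Y(\tau+C\tau^2,u_c,0)$. Then $\Gamma'(0)=e>0$, and $\Gamma''(0)=Y_{ss}+2Ce>0$ for large $C$. For small $\tau_0$, (\ref{LS}) gives $T(\Gamma)-\Gamma=Ge>0$ on $(0,\tau_0]$. So the iterates of $\Gamma(\tau)$ increase to a fixed point $z$.

Let $\tau'\le\tau_0$ be maximal with $z\ge\Gamma(\tau')$. Then $z\ge T(\Gamma(\tau'))>\Gamma(\tau')$, which forces $\tau'=\tau_0$. Hence $z>\Gamma(\tau_0)$, and by monotonicity $z=\lim T^\ell(\Gamma(\tau_0))$, independently of $\tau$.
\end{proof}

We consider two classes of layouts:

(Q) all layouts with growth bound $V(r)=C_0(r+1)^2$, for a fixed $C_0$;

(T) all tori of a fixed dimension $\nu$.

\noindent For $C_0\ge4$, class (Q) contains chains and all finite connected subgraphs of the planar grid.

\begin{lemma}\label{lem:hit}
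For each class there is $c\in(0,1)$ with the following property. For every $\ell$ there are $r$ and $j$ such that the random walk started in $B(p,r+\ell)$ visits $B(p,r)$ within $j$ steps with probability at least $c$. In class (Q) one can take $r=0$.
\end{lemma}

\begin{proof}
For (T), take $r\ge\ell$ large and $j=r^2$. Lift the walk to $\mathbb Z^\nu$ and apply the central limit theorem.

For (Q), let $R>\ell$, and let $\psi(q)$ be the probability that the walk from $q$ leaves $B(p,R)$ before visiting $p$. By the Dirichlet principle, $\psi$ minimizes the sum of squared differences along edges, among functions equal to $0$ at $p$ and $1$ outside the ball. Test with
\[
\min\{1,\ \log(1+\mathrm{dist}(p,q))/\log(1+R)\}.
\]
Each dyadic annulus contributes $O(\log^{-2}R)$, so the minimum is $O(1/\log R)$. Cauchy--Schwarz along a path gives $\psi^2=O(\ell/\log R)$ on $B(p,\ell)$. Fix $R$ so that $\psi\le1/4$ there.

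From any site of $B(p,R)$ the walk visits $p$ within $R$ steps with probability at least $V(1)^{-R}$. So for large $j$, the probability of neither leaving the ball nor visiting $p$ in $j$ steps is at most $1/4$. Thus $c=1/2$ works.
\end{proof}

\begin{theorem}\label{thm:cascade}
Let the module be subcritical, and let $y^1>y^c$ be as in Lemma~\ref{lem:curve}. Fix a class (Q) or (T), and $\beta_0,\delta>0$. There are $u_1\in(u_c-\delta,u_c)$, $\sigma_0\in(0,\delta)$, $\rho_0>0$ and $r$ such that the following holds on every layout in the class.

Let $\sigma\le\sigma_0$, let $|\xi|\le1$ be arbitrary, and take a sweep to $U\ge u_c$ of rate $\rho\le\rho_0/\diam$. Suppose $\beta\ge\beta_0$ at one agent in class (Q), or on one ball of radius $r$ in class (T). Then at the first time $t_1$ with $u(t_1)=u_1$,
\[
x_q(t_1)\ge y^1-\delta\quad\text{at every site }q .
\]
Without the innovation, $|x(t_1)-y^c|\le\delta$.
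\end{theorem}

\begin{proof}
We may assume $\delta\le1$ and $y^1-\delta\ge\Gamma(\tau_0)$. We first study the order-preserving map
\[
\Psi(\phi)=\phi\vee(\T_{u_c}(\phi)+\beta).
\]

\emph{Start.} Let $p$ be the site of the innovating agent, or the center of the innovating ball. In class (T), $\Psi(y^c)\ge y^c+\beta_0$ on that ball.

In class (Q), choose an even $j_0$ with $M^{j_0}>0$. Every agent at $p$ is joined to the innovating agent by a network walk of length $j_0$. An excess $a>0$ over $y^c$ at one agent gives each of its neighbors, after one application of $\Psi$, an excess of at least
\[
\min_i\,[\tanh(y^c_i+a)-\tanh y^c_i]/(nV(1)).
\]
So in both classes there are $j_0$ and $\tau_1\in(0,\tau_0]$, independent of the layout and of $r$, with $\Psi^{j_0+1}(y^c)\ge\Gamma(\tau_1)$ on $B(p,r)$. Here $r=0$ in class (Q).

\emph{Growth.} Choose $\ell$ with $T^\ell(\Gamma(c\tau_1))\ge y^1-\delta/2$. Take $r$ and $j$ from Lemma~\ref{lem:hit} for $\ell+1$. If $\phi_q\ge\Gamma(\tau_q)$ for all $q$, then Lemma~\ref{lem:curve} and Jensen's inequality give
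\[
\Psi(\phi)_q\ge\Gamma\big(\max\{\tau_q,(P\tau)_q\}\big).
\]
Let $\phi^q$ equal $\Gamma(\tau_1)$ on $B(q,r)$ and $y^c$ elsewhere. Starting from $\phi^q$, this recursion produces $\tau_1$ times the hitting probabilities of $B(q,r)$. Hence $\Psi^j(\phi^q)\ge\Gamma(c\tau_1)$ on $B(q,r+\ell+1)$. Each further step applies $T$ to this bound and loses one unit of radius. With $J=j_0+1+j+\ell$, we get
\begin{equation}\label{grow}
\begin{aligned}
\Psi^J(\phi^q)&\ge y^1-\delta/2&&\text{on }B(q,r+1),\\
\Psi^J(y^c)&\ge y^1-\delta/2&&\text{on }B(p,r+1).
\end{aligned}
\end{equation}

\emph{Dynamics.} Choose $\eta>0$ with $(3J+1)u_c^J\eta\le\delta/2$. Choose $u_c-\eta<u_0<u_1<u_c$ with $|y^0(u)-y^c|\le\eta/2$ on $[u_0,u_1]$. Let $t_0$ be the first time at which $u=u_0$. By Lemma~\ref{lem:track}(iii), for small $\sigma_0\le\eta$ and $\rho_0$, the solution without the innovation is within $\eta$ of $y^c$ on $[t_0,t_1]$. This proves the last claim. By (F2), the solution $x$ with the innovation satisfies $x\ge y^c-\eta$ on $[t_0,t_1]$.

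Suppose $x\ge\phi-a$ on $[t,t_1]$, with $t\ge t_0$ and $a\ge0$. On that interval,
\[
\T_u(x)+f\ge\T_{u_c}(\phi)+\beta-u_ca-2\eta .
\]
By (F1), $x(t)$ falls short of the right side by at most $2u_c+1$. So with $t_\eta=\log((2u_c+1)/\eta)$,
\[
x\ge\Psi(\phi)-u_ca-3\eta\quad\text{on }[t+t_\eta,t_1].
\]
After $J$ repetitions, the bound $x\ge\phi-\eta$ becomes $x\ge\Psi^J(\phi)-\delta/2$.

By (\ref{grow}), $x\ge y^1-\delta$ on $B(p,r+1)$ from time $t_0+Jt_\eta$ until $t_1$. Then $x\ge\phi^q-\eta$ for each neighbor $q$ of $p$, and the argument repeats at $q$. All sites are reached within time $2Jt_\eta\diam$. Since $t_1-t_0\ge(u_1-u_0)/\rho$, this happens by time $t_1$ if $\rho_0$ is small.
\end{proof}

\section{Conditions for Contained Response}
\label{sec:contain}

Let $\sigma>0$. We call the module \emph{gradual} for $(\sigma,U)$ if, for every $u\in[1/2,U]$, there is exactly one ground state $y^*(u)$ for $(u,\sigma)$, and it is stable. This is a condition on the module alone.

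\begin{proposition}\label{prop:gradual}
Every ground state $y$ for $(u,\sigma)$ satisfies $w^Ty\ge0$. If $\lambda_3<0$, and $y^0(u)$ is the only ground state for $(u,0)$ for each $u\in[1/2,u_c]$, then there is $U>u_c$ such that the module is gradual for $(\sigma,U)$ for all small $\sigma>0$.
\end{proposition}

\begin{proof}
Let $m=\tanh y$. Then $m'=\gamma m$ minimizes $W_{u,-\sigma}$. By (\ref{rearr}),
\begin{multline*}
W_{u,\sigma}(m\vee m')+W_{u,-\sigma}(m\wedge m')\\
\le W_{u,\sigma}(m)+W_{u,-\sigma}(m')-2\sigma\sum_ik_i(m_i'-m_i)_+ .
\end{multline*}
So $\gamma y\le y$, and therefore $w^Ty\ge0$.

For $(u,\sigma)$ near $(u_c,0)$, compactness places all ground states near $y^c$. They correspond to zeros of $G$ with $s\ge0$. By (\ref{normal}), $G>0$ at $s=0$. For small $s>0$,
\[
\partial_s(G/s)=2s\,\partial_1G_1-\sigma(G_2-s\,\partial_sG_2)/s^2<0,
\]
because $\partial_1G_1$ is close to $\lambda_3$. Hence there is at most one such zero, and it is simple. The ground state is thus unique. Its Hessian is semidefinite and invertible, so it is stable.

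This covers a fixed neighborhood of $u_c$. For smaller $u$ and small $\sigma$, compactness places all ground states uniformly near $y^0(u)$. There the implicit function theorem gives a unique equilibrium, which is stable.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:contain}, the module is gradual for $(\sigma,U)$, all sweeps go to $U$, and all layouts have a fixed subexponential growth bound $V$. The branch $y^*$ is continuous, by uniqueness and compactness. Let $\delta_0,\rho_1,C_1,\theta$ be its constants from Lemma~\ref{lem:track}.

We first show that a large patch with input close to $\sigma$ cannot be overturned from outside.

\begin{lemma}\label{lem:barrier}
There are $K_1$ and $h>0$ with the following property. For every $u\in[1/2,U]$ and every site $p$ there is $\phi$, equal to $-\infty$ outside $B(p,K_1)$, with
\begin{gather*}
\phi\le y^*(u)-h,\qquad\phi\le\T_u(\phi)+\sigma-h,\\
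\phi_p\ge y^*(u)-\delta_0/2 .
\end{gather*}
There is also an upper barrier, with the inequalities and the signs of $\infty$, $h$ and $\delta_0$ reversed.
\end{lemma}

\begin{proof}
Let $m^*=\tanh y^*(u)$. By uniqueness, stability and compactness, $W_{u,\sigma}(m)-W_{u,\sigma}(m^*)$ is comparable to $\|m-m^*\|^2$, uniformly in $u$. Put
\[
\omega(m,m')=W^{(2)}_{u,\sigma}(m,m')-W_{u,\sigma}(m^*).
\]
Then $\omega$ is comparable to $\|m-m^*\|^2+\|m'-m^*\|^2$. The lower bound follows from (\ref{rearr}). The upper bound holds because $\omega$ is bounded and vanishes, with its gradient, at the interior point $(m^*,m^*)$.

Let $h\le1$ and $\bar m=\tanh(y^*(u)-h)$. Minimize
\[
\sum_{q,q'}H_{qq'}\,\omega(m_q,m_{q'})+h\sum_{q,i}d_{qi}m_{qi}
\]
subject to $-1\le m\le\bar m$ on $B(p,K_1)$ and $m=-1$ elsewhere. Up to a constant, this function is $\mathcal W_{u,\sigma-h}$. Let $\phi=\artanh m$ at a minimizer. By (F3), the derivative in $m_{qi}$ tends to $-\infty$ as $m_{qi}\to-1$. So $m>-1$ on the ball, and the derivative there is nonpositive. This gives the first two inequalities.

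For the third we use a hole-filling argument. Let $S_j=\sum_{q\in B(p,j)}\|m_q-m^*\|^2$. For $j<K_1$, compare $m$ with the state obtained by setting $m=\bar m$ on $B(p,j)$. Only the edges meeting that ball change. Before the change they contribute at least a constant times $S_j$. After it they contribute at most a constant times $S_{j+1}-S_j+h^2V(K_1)$. The linear term changes by $O(hV(K_1))$. Minimality gives
\[
S_j\le C_2\big(S_{j+1}-S_j+hV(K_1)\big),
\]
with $C_2$ independent of $h$ and $K_1$. Iterating,
\[
S_0\le4nV(K_1)\Big(\frac{C_2}{1+C_2}\Big)^{K_1}+C_2hV(K_1).
\]
Since $V$ is subexponential, we can make $S_0$ as small as we wish by choosing first $K_1$ and then $h$. The upper barrier is built in the same way.
\end{proof}

\begin{proposition}\label{prop:patch}
There are $\eta>0$, $\rho_0\in(0,\rho_1]$ and $K_0$ with the following property. If $\rho\le\rho_0$ and $|f-\sigma|\le\eta$ on $B(p,K_0)$, then
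\[
|x[f]_p(t)-y^*(u(t))|\le\delta_0\quad\text{for all }t,
\]
whatever the values of $f$ outside the ball.
\end{proposition}

\begin{proof}
Take $K_1$ and $h$ from Lemma~\ref{lem:barrier}. Choose $K_2$, $\eta\le h/2$ and $\rho_0\le\rho_1$ with
\[
C_1(\theta^{K_2}+\eta+\rho_0)\le h,\quad 2^{-K_2}(1+\eta)+2\eta\le\delta_0 .
\]
Choose $1/2=u_0<\dots<u_J=U$ with steps at most $h/2$, so that $y^*$ varies by at most $\delta_0/2$ over each step. For $j<J$, let $t_j\ge0$ be the first time at which $u=u_j$. Let $t_J=\infty$ and $K_0=K_2+J(K_1+K_2)$.

For $t\le0$, put $z=x-y^*(1/2)$. On $B(p,K_0)$ we have $|z_q|\le1+\eta$, and $|z_q|$ is at most $\eta$ plus half the largest value of $|z_{q'}|$ at a neighbor $q'$. So $x$ tracks on $B(p,K_0-K_2)$ up to $t_0=0$.

Suppose $x$ tracks on $B(p,R)$ up to $t_j$, with $R\le K_0$. By Lemma~\ref{lem:track}(i), $|x(t_j)-y^*(u_j)|\le h$ on $B(p,R-K_2)$. Let $q\in B(p,R-K_2-K_1)$. The two barriers centered at $q$ for the value $u_j$ enclose $x(t_j)$. Until $t_{j+1}$ we have $|u-u_j|\le h/2$, and $|f-\sigma|\le h/2$ on $B(q,K_1)$. By (F2), the barriers continue to enclose $x$. Hence $x$ tracks on $B(p,R-K_1-K_2)$ up to $t_{j+1}$. Induction completes the proof.
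\end{proof}

We now let the errors be random:

(N) The $\xi_{pi}$ are i.i.d., take values in $[-1,1]$, are not constant, and have $1$ in their support.

\noindent Fix a time $t$ and a nondecreasing function $\varphi:\mathbb R\to[0,1]$. Put
\[
F(f)=\frac1{nL}\sum_{p,i}\varphi\big(x[f]_{pi}(t)\big).
\]
The \emph{influence} of a set $\Omega$ of sites is
\[
I(\Omega)=\E\Big[\sup_\beta F(\sigma\xi+\beta)-F(\sigma\xi)\Big],
\]
where $\beta$ ranges over all innovations supported on $\Omega$. If $\varphi$ is the indicator of $(0,\infty)$, then $I(\Omega)$ is the expected fraction of agents that an innovation of unlimited strength on $\Omega$ can convert. By (F2) and monotone convergence, it suffices to bound the gain from each deterministic $\beta$.

Let $V_-(r)$ be the least number of sites in a ball of radius $r$. The next proposition allows a background innovation $\beta^0$, so that it can be applied repeatedly.

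\begin{proposition}\label{prop:bound}
Assume (N) and $\rho\le\rho_0$. There are $\pi_0,\pi_1,\vartheta\in(0,1)$ and $K_*$, independent of the layout, the sweep, $t$ and $\varphi$, with the following property. For each integer $K\ge\max\{K_*,4r\}$ and each deterministic $\beta^0\ge0$, there are numbers $a_p$ with
\begin{equation}\label{bessel}
\sum_pa_p^2\le V(4K)\,\pi_1^{-nV(2K)}
\end{equation}
such that, whenever $\beta^0=0$ on $B(p,2K)$ and $\beta\ge0$ is supported on $B(p,r)$,
\begin{multline}\label{gain}
\E F(\sigma\xi+\beta^0+\beta)-\E F(\sigma\xi+\beta^0)\\
\le a_p+\frac{V(K)}L+nV(K)(1-\pi_0)^{V_-(\vartheta K)} .
\end{multline}
\end{proposition}

\begin{proof}
Take $\eta$ from Proposition~\ref{prop:patch}. Decrease it so that $\eta\le\sigma$ and $\pi_0=\Pr(\sigma\xi_{pi}\le\sigma-\eta)>0$. Let $\pi_1=\Pr(\sigma\xi_{pi}\ge\sigma-\eta/2)>0$. Let $A_p$ be the event that $\sigma\xi\ge\sigma-\eta/2$ throughout $B(p,2K)$. Put $f=\sigma\xi+\beta^0$ and
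\[
a_p=\E[F(f)\mid A_p]-\E F(f).
\]

\emph{One patch has little effect.} We have $a_p=\E[F(f)X_p]$, where $X_p=1_{A_p}/\Pr(A_p)-1$. These variables have mean zero and variance at most $\pi_1^{-nV(2K)}$. Two of them are independent when their sites are more than $4K$ apart. Since $0\le F\le1$,
\[
\Big(\sum a_p^2\Big)^2\le\E\Big(\sum a_pX_p\Big)^2\le\frac{V(4K)}{\pi_1^{nV(2K)}}\sum a_p^2 .
\]
This proves (\ref{bessel}).

\emph{Coupling.} Fix $p$. For each agent in $B(p,2K)$ with $\sigma\xi<\sigma-\eta/2$, redraw its error independently, conditioned on $\sigma\xi\ge\sigma-\eta/2$. Call the resulting input $f'$. It has the law of $f$ given $A_p$.

Call an agent in $B(p,2K)$ \emph{slack} if its original error satisfies $\sigma\xi\le\sigma-\eta$. Let $f''=f'-\eta/2$ at slack agents, and $f''=f'$ elsewhere. Then $f\le f''\le f'$ everywhere, and $\sigma-\eta\le f''\le f'\le\sigma$ on $B(p,2K)$. Let $\Sigma$ be the set of sites at distance exactly $K$ from $p$.

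\emph{The patch screens the innovation.} Let $K_*>4K_0$ and $q\in\Sigma$. For $q'\in B(q,K/2)$, the ball $B(q',K_0)$ lies in $B(p,2K)$ and misses $B(p,r)$. By Proposition~\ref{prop:patch}, both $x[f'']$ and $x[f''+\beta]$ track on $B(q,K/2)$ at all times. Lemma~\ref{lem:track}(ii) gives
\begin{equation}\label{screen}
x[f''+\beta]\le x[f'']+C_1\theta^{\lfloor K/2\rfloor}\quad\text{on }\Sigma .
\end{equation}

\emph{The slack absorbs the remainder.} The network outside the patch could amplify the small term in (\ref{screen}), so we must remove it entirely. Let $z=x[f']-x[f'']\ge0$. By (F1), $z\ge\eta/2$ at every slack agent at all times.

On $B(p,2K)$ both solutions are bounded by $U+|b|+\sigma$. So if an agent there has $\inf_tz\ge a$, then by (F1) each of its neighbors has $\inf_tz\ge c_0a$, where
\[
c_0=\big[2nV(1)\cosh^2(U+|b|+\sigma)\big]^{-1}.
\]
Choose $\vartheta\in(0,1)$ with $c_0^{\vartheta}\ge\theta^{1/4}$. Choose $K_*$ so that $(\eta/2)\theta^{K/4}\ge C_1\theta^{\lfloor K/2\rfloor}$ for $K\ge K_*$.

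Let $D$ be the event that every agent on $\Sigma$ is within $\vartheta K$ network steps of a slack agent. On $D$, (\ref{screen}) gives $x[f''+\beta]\le x[f']$ on $\Sigma$ at all times. By (F2),
\[
x[f+\beta]\le x[f''+\beta]\le x[f']\quad\text{outside }B(p,K).
\]
Thus $F(f+\beta)\le F(f')+V(K)/L$ on $D$.

Every path in the layout lifts to the network. So each agent on $\Sigma$ has at least $V_-(\vartheta K)$ agents within $\vartheta K$ steps, all in $B(p,2K)$. Each is slack independently with probability $\pi_0$. Hence $D$ fails with probability at most $nV(K)(1-\pi_0)^{V_-(\vartheta K)}$. Taking expectations proves (\ref{gain}).
\end{proof}

We can now prove containment.

\begin{theorem}\label{thm:contain}
Let the module be gradual for $(\sigma,U)$, with $\sigma>0$. Assume (N), and let $V$ be subexponential. There is $\rho_0>0$ such that the following hold for every sweep to $U$ of rate at most $\rho_0$. The constants do not depend on the layout, the sweep, $t$ or $\varphi$.

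(a) For every $r$ and $\delta>0$ there is $C$ such that, on every layout with growth bound $V$, at most $C$ sites $p$ have $I(B(p,r))>\delta$.

(b) Let $V(r)=(2r+1)^\nu$. There are $C,c,\alpha>0$ such that, on every torus of dimension $\nu$,
\[
I(B(p,r))\le CL^{-\alpha}
\]
for all $p$ and all $r\le c(\log L)^{1/\nu}$. If $\Omega$ is a union of $j$ such balls, with uniformly random centers independent of each other and of $\xi$, then the mean of $I(\Omega)$ is at most $CjL^{-\alpha}$.
\end{theorem}

\begin{proof}
(a) Choose $K\ge\max\{K_*,4r\}$ with $nV(K)(1-\pi_0)^{\vartheta K}\le\delta/3$. Layouts with $L\le\max\{K,3V(K)/\delta\}$ are covered by increasing $C$. On the others, $V_-(\vartheta K)\ge\vartheta K$ by connectedness. By (\ref{gain}) with $\beta^0=0$, $I(B(p,r))>\delta$ implies $a_p>\delta/3$. Now (\ref{bessel}) bounds the number of such sites.

(b) We may assume that $L$ is large. Let $K=\lfloor c_1(\log L)^{1/\nu}\rfloor$, with $c_1$ so small that $\pi_1^{-nV(2K)}\le L^{1/2}$, and let $c=c_1/8$. By (\ref{bessel}), the average of $|a_p|$ over sites is at most $V(4K)^{1/2}L^{-1/4}$. Also $V_-(\vartheta K)\ge c_2\log L$ for some $c_2>0$. So the right side of (\ref{gain}), with $|a_p|$ in place of $a_p$, has average $O(L^{-\alpha})$ for some $\alpha\in(0,1/4)$, uniformly in $\beta^0$.

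Add the $j$ innovations one at a time. The ball $B(p,2K)$ about a new center meets an earlier innovation with probability at most $jV(3K)/L$. The total expected gain is therefore $O(jL^{-\alpha})+j^2V(3K)/L$. This is $O(jL^{-\alpha})$ for $j\le L^\alpha$, and for larger $j$ the claim is trivial. For $j=1$, translation invariance gives the bound at each fixed $p$.
\end{proof}

The last theorem shows what happens when the neutral state stops being a ground state while it is still stable.

\begin{theorem}\label{thm:meta}
Suppose that, for some $u\le u_c$, $y^0(u)$ is not a ground state for $(u,0)$. For each $\nu$ there are $u_1<u_c$ and $R,K,\delta,\sigma_0,\rho_0>0$ with the following property.

Let the layout be a sufficiently large torus of dimension $\nu$, modified so that distinct sites are adjacent when all their coordinates differ by at most $R$. Let $\sigma\le\sigma_0$, $|\xi|\le1$, $U\ge u_1$ and $\rho\le\rho_0/\diam$. Let $t_1$ be the first time at which $u=u_1$. If $\beta\ge2u_1$ on a cube of side $K$, then every site $q$ has an agent with
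\[
x_{qi}(t_1)\ge y^0_i(u_1)+2\delta .
\]
Without the innovation, $|x(t_1)-y^0(u_1)|\le\delta$.
\end{theorem}

\begin{proof}
The hypothesis is open in $u$ and fails for $u<1$, so it holds at some $u_1\in(1/2,u_c)$. Let $m^0=\tanh y^0(u_1)$, and let $m$ have lower potential $W_{u_1,0}$. By (\ref{rearr}), $m\vee m^0$ or $m\wedge m^0$ also has lower potential than $m^0$. Applying $\gamma$ if necessary, we obtain such a state $m^+\ge m^0$.

For small $h>0$, let $y^-$ be the stable equilibrium for $(u_1,-h)$ near $y^0(u_1)$, and let $m^-=\tanh y^-$. Since $(I-DT_{u_1})^{-1}\ge I$ along this branch, $y^-\le y^0(u_1)-h$. Put
\[
\omega(m,m')=W^{(2)}_{u_1,-h}(m,m')-W_{u_1,-h}(m^-).
\]
There are $c,\delta>0$, independent of small $h$, such that $\omega(m^+,m^+)\le-c$, and $|\omega|<c/2$ within distance $3\delta$ of $(m^-,m^-)$. Fix $h$ with $|y^--y^0(u_1)|\le\delta$. Then $h\le\delta$.

Fix $R$ so large that, for every $\phi$, a unit translation changes $\T_{u_1}(\phi)$ by at most $h/4$. This is possible because the corresponding rows of $P$ differ by $O(1/R)$ in $\ell^1$.

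Minimize $\mathcal W_{u_1,-h}$ over $m\ge m^-$, with $m=m^-$ outside the cube. Let $\phi=\artanh m$ at a minimizer. For $K$ large compared with $R$, the competitor equal to $m^+$ on the cube makes the average of $\omega$, over edges meeting the cube, at most $-c/2$. So $\phi_{pi}\ge y^-_i+3\delta$ at some agent. Moreover,
\[
\phi\le\T_{u_1}(\phi)-h .
\]
At agents where $\phi>y^-$ this holds with equality by (F3), and elsewhere it follows by monotonicity. Hence $\T_{u_1}(\phi)\ge\phi'+3h/4$ for each unit translate $\phi'$ of $\phi$.

By Lemma~\ref{lem:track}(iii), we can choose $u_0\in[u_1-h/4,u_1)$, $\sigma_0\le h/4$ and $\rho_0$ so that the solution without the innovation is within $h$ of $y^0(u_1)$ while $u\in[u_0,u_1]$. During that time the solution $x$ with the innovation satisfies $x\ge\phi$. This follows from (F2) outside the cube and from (F1) on it.

While $x\ge\phi$, we have $\T_u(x)+f\ge\phi'+h/4$. So $x\ge\phi'$ after a bounded time. Repeating this, $x$ lies above every translate of $\phi$ after time $O(\diam)$. For small $\rho_0$ this occurs by $t_1$.
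\end{proof}

\begin{remark}
For sweeps that end just past $u_c$, these results cover every module satisfying (A1)--(A2), apart from two borderline cases. One is $\lambda_3=0$. The other is a neutral state that ties for the minimum of the potential without ever losing it. For longer sweeps, Theorem~\ref{thm:contain} applies as far as the module remains gradual. We do not determine the best exponent $\alpha$.
\end{remark}

\section{An example}
\label{sec:ex}

Let the module consist of a high response agent with threshold $1/2-\epsilon$ and a low response agent with threshold $1/2+\epsilon$, where $0\le\epsilon<1/2$. Let $M$ be the $2\times2$ matrix of ones, and let the layout be a two-dimensional torus without loops. Each agent then has eight neighbors. Let the $\xi_{pi}$ be i.i.d.\ uniform on $[-1,1]$, and sweep to $U=3$.

\begin{corollary}
Let $\epsilon^*=\frac14\ln(2+\sqrt3)\approx0.329$. The constants below do not depend on $L$.

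(i) Let $\epsilon>\epsilon^*$. For every $\beta_0>0$ there are $\sigma_0,\rho_0>0$ such that, if $\sigma\le\sigma_0$ and $\rho\le\rho_0/\sqrt L$, an input $\beta_0$ to any one agent makes all agents active for all large $t$.

(ii) Let $\epsilon\le\epsilon^*$. For every $\sigma>0$ there are $\rho_0,C,c,\alpha>0$ such that, if $\rho\le\rho_0$, then under any innovation on a given ball of radius $c\sqrt{\log L}$, the expected fraction of active agents is at most $1/2+CL^{-\alpha}$ at every time.
\end{corollary}

\begin{proof}
The equilibria are $y=b+s$ with $s=ug(s)+h$, where
\[
g(s)=\frac{\sinh2s}{\cosh2s+\chi},\qquad\chi=\cosh4\epsilon .
\]
Thus $y^0=b$, $u_c=(1+\chi)/2<3$, and we may take $G=ug(s)+h-s$. We have
\begin{multline}\label{series}
2(\cosh2s+\chi)\big(s-ug(s)\big)=(1+\chi-2u)\,2s\\
+\sum_{j\ge1}(2j+1-2u)\frac{(2s)^{2j+1}}{(2j+1)!}.
\end{multline}
So $\lambda_3$ has the sign of $\chi-2$, which is the sign of $\epsilon-\epsilon^*$.

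(i) For $u\ge u_c>3/2$, the coefficients in (\ref{series}) change sign exactly once. So $ug(s)-s$ is positive on an interval $(0,s_+(u))$ and negative beyond it. In particular, $y^1=b+s_+(u_c)$. Since $3g(2\epsilon)=\frac32\tanh4\epsilon>2\epsilon$, we have $s_+(3)>2\epsilon$.

Let $s_1=s_+(u_c)/2$, and choose $s_2$ with $\max\{s_1,2\epsilon\}<s_2<s_+(3)$. Choose $\delta\le s_1$ so that $(u_c-\delta)g(s_1)-\delta\ge s_1$, and $3g(s)\ge s+2\delta$ on $[s_1,s_2]$. Theorem~\ref{thm:cascade} for class (Q) gives $x(t_1)\ge b+s_1$, and (F2) preserves this bound. Once $u=3$, the bound $\liminf x\ge b+s$ with $s\in[s_1,s_2]$ implies $\liminf x\ge b+s+\delta$. Hence $\liminf x\ge b+s_2>0$.

(ii) The function $2s/g(s)$ is a quotient of two power series with positive coefficients in the odd powers. The ratios of these coefficients are $1+\chi,3,5,\dots$. They are nondecreasing, so $g(s)/s$ is nonincreasing for $s>0$. Therefore $s=ug(s)+\sigma$ has exactly one root with $s\ge0$. At that root the spectral radius is $ug'(s)\le ug(s)/s<1$.

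By the first part of Proposition~\ref{prop:gradual}, the module is gradual for every $\sigma>0$ and every $U$. Without an innovation, $x$ and $\gamma x$ have the same law, so the expected active fraction is at most $1/2$. Theorem~\ref{thm:contain}(b) completes the proof.
\end{proof}

\begin{remark}\label{rem:noise}
The errors are essential in (ii). Let $\sigma=0$, and give one agent any positive input. By (F1) and (F2), $\inf_t(x-b)>0$ at that agent, and then at every agent, since the network is connected. At $u=3$ the coefficients in (\ref{series}) change sign exactly once for every $\epsilon<1/2$. The last step of the proof of (i) then shows that all agents become active. With exact thresholds, the innovation therefore wins on both sides of $\epsilon^*$. With small random errors, a slow sweep and large $L$, the expected active fraction approaches one if $\epsilon>\epsilon^*$ and stays below $1/2+o(1)$ otherwise. The value $\epsilon^*$ corresponds to Aharony's tricritical point for the mean-field Ising model in a two-valued random field \cite{aharony}.
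\end{remark}

\end{document}
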